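\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bF}{\overline{\mathbb{F}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\overline{\mathcal{I}}}
\newcommand{\bJ}{\overline{J}}
\title{\bf A Short Proof of the Approximate Equilibrium Theorem for Nonlinear Open-Loop Mean Field Stackelberg Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad J. Huang and Q. Huang showed that the decentralized optimal controls of a nonlinear open-loop mean field Stackelberg game form an $\varepsilon$-Stackelberg equilibrium of the game with one leader and $N$ followers. We give a short proof of this theorem. The noise is additive, the drifts are Lipschitz, the costs are locally Lipschitz with quadratic growth, and the admissible controls are decentralized and uniformly bounded in $L^2$. As in the original theorem, the decentralized optimal controls are assumed to exist. The proof combines an orthogonality relation with one pathwise Gronwall estimate for the largest error among all players. It gives $\varepsilon=O(N^{-1/2})$, and it proves the uniform law of large numbers that the original argument assumes. Under the original Lipschitz and monotonicity conditions, we also solve the conditional mean-field {\it forward-backward stochastic differential equation} (FBSDE, in short) that describes the followers' responses, without the method of continuation.

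\vspace{2mm}

\noindent{\bf Keywords:}\quad Mean field Stackelberg game, Approximate Stackelberg equilibrium, Pathwise coupling, Conditional mean-field FBSDE

\section{Introduction}

The theory of {\it mean field games} (MFGs, in short) goes back to Huang, Malham\'e and Caines \cite{HMC} and to Lasry and Lions \cite{LL}. It replaces a game among many weakly coupled players by a control problem for one player, together with a consistency condition. To justify the replacement, one must show that the resulting controls are nearly an equilibrium of the finite game. Carmona and Delarue \cite{CD} did so for nonlinear models with the coupling method presented by Sznitman \cite{Sz}. Carmona and Zhu \cite{CZ} extended the method to games with a major player, where the limiting mean field is random.

In a game of the type introduced by von Stackelberg \cite{St}, a leader commits to a strategy and the followers respond to it. Yong \cite{Y} treated the open-loop stochastic {\it linear-quadratic} (LQ, in short) case. Moon and Ba\c{s}ar \cite{MB} obtained approximate equilibria for LQ games with a large population of followers. Bensoussan, Chau and Yam \cite{BCY1,BCY2} considered nonlinear models and proved the approximate Nash property for the followers.

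J. Huang and Q. Huang \cite{HH} proved the approximate equilibrium property for both the followers and the leader, in a nonlinear model with additive noise and interaction through the state-average. Their main result, \cite[Theorem 6.4]{HH}, is the subject of this paper. Its proof passes through twelve lemmas, which treat the system with a deviating follower and the system without one separately. It also uses an a priori bound for an FBSDE, and it assumes a law of large numbers that is uniform in the leader's control. More recently, Bensoussan, Z. Huang, Wang and Yam \cite{BHWY} obtained convergence rates for a wider class of models, with delays, controlled diffusions and interaction through the empirical measure. They use Wasserstein estimates and moments of order greater than four, and they reach the rate $N^{-1/2}$ for separable coefficients that are linear in the measure.

We prove \cite[Theorem 6.4]{HH} from a single estimate. Let every follower use the same control in the finite game and in the limiting environment, whether or not that control is optimal. The noise cancels in the difference of the two states. The largest of these differences, taken over the leader and all the followers, then satisfies a closed scalar integral inequality on each sample path. Its forcing term is the sampling error of the limiting states, which is $O(N^{-1/2})$ by orthogonality.

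The coupling is the classical one of \cite{Sz,CD,CZ}. The pathwise treatment of mean field limits with additive noise is due to Tanaka \cite{Ta}. It was developed by Coghi, Deuschel, Friz and Maurelli \cite{CDFM}, who stress that it needs no exchangeability. Our contribution is to apply this point of view to the game, in the maximum norm over the players. The resulting proof differs from earlier ones as follows.

(i) In \cite{CD,CZ,HH} the coupled states are compared in mean square, and the estimate is closed by symmetry or by summing over the players. Here one pathwise inequality covers the leader, a deviating follower and all the other followers. We need no moment estimate for the finite system and no exchangeability of the controls.

(ii) The uniform law of large numbers assumed in \cite{HH} is proved. Under (H2.1)--(H2.3) and (H3.1) below, this gives $\varepsilon=CN^{-1/2}$ with second moments only (Theorem \ref{main}).

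(iii) The equilibrium proof uses no adjoint process, and no differentiability, convexity or monotonicity. An FBSDE enters only because \cite{HH} describes the responses through one. So that nothing is borrowed from \cite{HH}, we solve that equation under the conditions imposed there (Theorem \ref{wp}). Two applications of a contraction lemma replace the continuation method of Hu and Peng \cite{HP} and Peng and Wu \cite{PW}.

Like \cite[Theorem 6.4]{HH}, our result is a statement about given decentralized optimal controls, and it does not assert that they exist. The maximum principles of \cite{HH} are not needed and are not reproved.

Section \ref{s2} sets up the game. Section \ref{s3} introduces the decentralized problems and solves the FBSDE. Section \ref{s4} proves the equilibrium theorem and can be read directly after Subsection \ref{s31}.

\section{Problem Formulation}\label{s2}

\subsection{Notation}

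Fix $T>0$ and a complete probability space $(\Omega,\mathcal F,\mathbb P)$. The Euclidean norm and inner product are written $|\cdot|$ and $\langle\cdot,\cdot\rangle$. For a process $\phi$ we put
\[
\|\phi\|:=\Big(\E\int_0^T|\phi(t)|^2dt\Big)^{1/2},\qquad
\|\phi\|_*:=\sup_{0\le t\le T}\big(\E|\phi(t)|^2\big)^{1/2},
\]
so that $\|\phi\|\le\sqrt T\|\phi\|_*$. For a filtration $\mathbb G$, let $L^2_{\mathbb G}(0,T;\R^d)$ be the Hilbert space of $\mathbb G$-progressively measurable $\R^d$-valued processes with $\|\phi\|<\infty$. The average of $\phi_1,\dots,\phi_N$ is denoted by $\phi^{(N)}$.

\subsection{The game with one leader and $N$ followers}

The leader has index $0$. Player $i$ has an initial state $\xi_i$ and a Brownian motion $W_i$, subject to the following assumption.

\medskip
\noindent{\bf (H2.1)}\ {\it $\xi_0,W_0,\xi_1,W_1,\dots$ are independent, the pairs $(\xi_i,W_i)$, $i\ge1$, have the same law, and $\xi_0,\xi_1$ are square integrable.}
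\medskip

Let $\F^0$ be the augmented filtration generated by $(\xi_0,W_0)$, and let $\bF^i$ be the one generated by $(\xi_0,W_0,\xi_i,W_i)$. We write $\widehat\phi(t):=\E[\phi(t)|\F^0_t]$, taking a progressively measurable version. The admissible decentralized controls form given nonempty sets
\[
\U_0\subset L^2_{\F^0}(0,T;\R^{m_0}),\qquad \U_i\subset L^2_{\bF^i}(0,T;\R^m),\quad i\ge1.
\]
Under controls $u_0$ and $u=(u_1,\dots,u_N)$, the states $x_0\in\R^k$ and $x_1,\dots,x_N\in\R^n$ solve
\begin{equation}\label{game}
\left\{\begin{aligned}
dx_0&=b_0\big(t,x_0,u_0,x^{(N)}\big)dt+\sigma_0dW_0, & x_0(0)&=\xi_0,\\
dx_i&=b_1\big(t,x_i,u_i,x_0,u_0,x^{(N)}\big)dt+\widetilde\sigma dW_i, & x_i(0)&=\xi_i,
\end{aligned}\right.
\end{equation}
where $\sigma_0$ and $\widetilde\sigma$ are constant matrices. The costs to be minimized are
\begin{align*}
J_0^N(u_0,u)&=\E\Big\{\int_0^Tg_0\big(t,x_0,u_0,x^{(N)}\big)dt+G_0(x_0(T))\Big\},\\
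J_i^N(u_0,u)&=\E\Big\{\int_0^Tg_1\big(t,x_i,u_i,x_0,u_0,x^{(N)}\big)dt+G_1(x_i(T))\Big\},\quad 1\le i\le N.
\end{align*}
In the next assumption, $\theta$ lists all the arguments of a coefficient other than $t$.

\medskip
\noindent{\bf (H2.2)}\ {\it The coefficients are Borel measurable. There is $K>0$ such that, for $b\in\{b_0,b_1\}$, $g\in\{g_0,g_1,G_0,G_1\}$ and all $t,\theta,\theta'$,
\begin{align*}
|b(t,0)|&\le K, & |b(t,\theta')-b(t,\theta)|&\le K|\theta'-\theta|,\\
|g(t,0)|&\le K, & |g(t,\theta')-g(t,\theta)|&\le K(1+|\theta|+|\theta'|)|\theta'-\theta|.
\end{align*}}

\noindent{\bf (H2.3)}\ {\it There is $M>0$ such that $\|u_i\|\le M$ for all $i\ge0$ and all $u_i\in\U_i$.}
\medskip

System (\ref{game}) has Lipschitz coefficients, so it has a unique strong solution and the costs are finite. Throughout, $C$ denotes a constant that depends only on $K,M,T,\sigma_0,\widetilde\sigma$ and the second moments of $\xi_0,\xi_1$. In particular, it does not depend on $N$, on the player or on the controls.

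\begin{Remark}\rm
Our (H2.1) is the corresponding assumption of \cite{HH}. Our (H2.2) follows from (H2.2) and (H6.1) there, and our (H2.3) is (H6.3$'$). In \cite{HH} the sets $\U_i$ consist of the controls with values in given convex sets, which is a special case of our setting.
\end{Remark}

\section{The decentralized optimal control problems and their consistency system}\label{s3}

\subsection{The problems of the followers and of the leader}\label{s31}

Fix $u_0\in\U_0$, and replace $x^{(N)}$ by a process $z\in L^2_{\F^0}(0,T;\R^n)$. The leader's state becomes the $\F^0$-adapted solution of
\begin{equation}\label{lead}
d\bar x_0=b_0(t,\bar x_0,u_0,z)dt+\sigma_0dW_0,\qquad \bar x_0(0)=\xi_0.
\end{equation}
If follower $i$ uses $u_i\in\U_i$, its state becomes the $\bF^i$-adapted solution of
\begin{equation}\label{foll}
dy_i=b_1(t,y_i,u_i,\bar x_0,u_0,z)dt+\widetilde\sigma dW_i,\qquad y_i(0)=\xi_i.
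\end{equation}
Both solutions have finite $\|\cdot\|_*$-norm. The decentralized costs are
\begin{align*}
\bJ_0(u_0)&=\E\Big\{\int_0^Tg_0(t,\bar x_0,u_0,z)dt+G_0(\bar x_0(T))\Big\},\\
\bJ_i(u_0,u_i)&=\E\Big\{\int_0^Tg_1(t,y_i,u_i,\bar x_0,u_0,z)dt+G_1(y_i(T))\Big\}.
\end{align*}

\begin{mydef}\label{resp}
A decentralized optimal response to $u_0$ consists of a process $z\in L^2_{\F^0}(0,T;\R^n)$ and controls $\I_i(u_0)\in\U_i$, $i\ge1$, such that for every $i\ge1$:

\noindent{\rm(a)} the solution $\bar x_i$ of (\ref{foll}) with $u_i=\I_i(u_0)$ satisfies $\E[\bar x_i(t)|\F^0_t]=z(t)$ for $t\in[0,T]$;

\noindent{\rm(b)} with $z$ held fixed, $\I_i(u_0)$ minimizes $\bJ_i(u_0,\cdot)$ over $\U_i$.
\end{mydef}

This is the fixed-point property of \cite[Subsections 4.1 and 5.1]{HH}. The next assumption names the controls about which the equilibrium theorem speaks.

\medskip
\noindent{\bf (H3.1)}\ {\it For each $u_0\in\U_0$ a decentralized optimal response is given, and $\bJ_0(u_0)$ and $\bJ_i(u_0,\cdot)$ are computed with its process $z$. The control $u_0^\dag\in\U_0$ minimizes $\bJ_0$.}

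\begin{mylem}\label{mom}
Let (H2.1)--(H2.3) and (H3.1) hold. Then $\|\bar x_0\|_*+\|z\|_*+\|y_i\|_*\le C$ for all $u_0\in\U_0$, $i\ge1$ and $u_i\in\U_i$.
\end{mylem}

\begin{proof}
Put $\mu(t):=(\E|\bar x_0(t)|^2)^{1/2}+(\E|\bar x_1(t)|^2)^{1/2}$. By (a) and Jensen's inequality, $(\E|z(t)|^2)^{1/2}\le\mu(t)$. The linear growth of $b_0$ and $b_1$, together with (H2.3), gives $\mu(t)\le C+C\int_0^t\mu(s)ds$. Gronwall's inequality now bounds $\|\bar x_0\|_*$ and $\|z\|_*$. With these bounds, the same argument applied to (\ref{foll}) bounds $\|y_i\|_*$.
\end{proof}

\subsection{Well-posedness of the followers' conditional mean-field FBSDE}\label{s32}

In \cite{HH} the optimal control of follower $i$ is assumed to have the form
\begin{equation}\label{alpha}
\I_i(u_0)(t)=\alpha_1\big(t,\bar x_i(t),\bar x_0(t),u_0(t),\widehat{\bar x}_i(t),p_i(t)\big),
\end{equation}
where $p_i$ is the adjoint process. We check that these controls are well defined and satisfy Definition \ref{resp}(a). In this subsection only, $b_1$, $g_1$ and $G_1$ are differentiable in the follower's state.

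Fix $u_0$ and $i$, and write $X=(\bar x_0,\bar x_i)$ and $p=p_i$. Substitute $z=\widehat{\bar x}_i$ and the control (\ref{alpha}) in $(b_0,b_1)$ and in $(\partial_{x_i}b_1)^\top p+\partial_{x_i}g_1$. Call the results $\Psi(t,X,p,\widehat X)$ and $\Phi(t,X,p,\widehat X)$, and put $h(X):=\partial_{x_i}G_1(\bar x_i)$. The system of \cite{HH} is
\begin{equation}\label{fb}
\left\{\begin{aligned}
X(t)&=(\xi_0,\xi_i)+\int_0^t\Psi(s,X,p,\widehat X)ds+\big(\sigma_0W_0(t),\widetilde\sigma W_i(t)\big),\\
p(t)&=\E\Big[h(X(T))+\int_t^T\Phi(s,X,p,\widehat X)ds\,\Big|\,\bF^i_t\Big].
\end{aligned}\right.
\end{equation}
By the martingale representation theorem, the second line is equivalent to the backward equation $-dp=\Phi\,dt-l\,dW_0-q\,dW_i$, $p(T)=h(X(T))$, with unique square integrable $l$ and $q$. Below, $\Delta$ denotes the difference between the values of a quantity at two inputs.

\medskip
\noindent{\bf (H3.2)}\ {\it $\Psi$ and $\Phi$ are uniformly Lipschitz in $(X,p,\widehat X)$, $h$ is Lipschitz, and $\|\Psi(\cdot,0,0,0)\|+\|\Phi(\cdot,0,0,0)\|<\infty$.}

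\medskip
\noindent{\bf (H3.3)}\ {\it There are an $n\times(k+n)$ matrix $\Gamma$ and $\gamma>0$ such that, for any two square integrable $\bF^i$-progressive pairs $(X,p)$ with square integrable $X(T)$, and for a.e.\ $t$,
\[
\E\big[\langle\Gamma\Delta X,\Delta\Phi\rangle-\langle\Gamma\Delta\Psi,\Delta p\rangle\big]\ge\gamma\,\E|\Delta p|^2,\qquad
\E\langle\Gamma\Delta X(T),\Delta h\rangle\ge0.
\]}

These follow from (H5.1) and (H5.2) of \cite{HH}. Indeed, the forward dimension $k+n$ is at least the backward dimension $n$. In that case (H5.2) provides a matrix $G$ of rank $n$ and a constant $\beta_2^1>0$, and we may take $\Gamma=G$ and $\gamma=\beta_2^1\lambda_{\min}(GG^\top)$.

The next lemma is Zarantonello's contraction argument \cite{Z}, in a form familiar from Campanato's theory of near operators \cite{Ca}. The idea of viewing a monotone FBSDE as an equation for a monotone operator appears in Meynard \cite{Me}, who uses it to construct a numerical scheme.

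\begin{mylem}\label{near}
Let $H$ be a real Hilbert space. Let $A,B:H\to H$ be Lipschitz maps such that $\langle\Delta A,\Delta B\rangle_H\ge c\|\Delta v\|_H^2$ for some $c>0$ and any two inputs $v$. If $A$ is onto, then $B$ is bijective.
\end{mylem}

\begin{proof}
The inequality shows that $A$ and $B$ are injective. Let $\Lambda>\sqrt c$ be a Lipschitz constant for both maps, and put $\lambda=c/\Lambda^2$. Then
\[
\|\Delta A-\lambda\Delta B\|_H^2\le\|\Delta A\|_H^2-\frac{c^2}{\Lambda^2}\|\Delta v\|_H^2\le\Big(1-\frac{c^2}{\Lambda^4}\Big)\|\Delta A\|_H^2.
\]
Since $A$ is bijective, for each $f\in H$ the rule $Av\mapsto Av-\lambda(Bv-f)$ defines a contraction of $H$. At its fixed point, $Bv=f$.
\end{proof}

\begin{mythm}\label{wp}
Let (H2.1) and (H2.2) hold, and let (H3.2) and (H3.3) hold for each $i$. Then for each $i$, system (\ref{fb}) has a unique square integrable $\bF^i$-adapted solution. The processes $\bar x_0$ and $z:=\widehat{\bar x}_i$ do not depend on $i$.
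\end{mythm}

\begin{proof}
Let $H=L^2_{\bF^i}(0,T;\R^n)$. For $v\in H$, let $X^v$ solve the first line of (\ref{fb}) with $p$ replaced by $v$. Conditional expectation does not increase $L^2$-norms. Hence Picard iteration gives a unique $X^v$, and Gronwall's inequality gives a constant $K_1$ such that
\begin{equation}\label{volt}
\E|\Delta X(t)|^2\le K_1\int_0^t\E|\Delta v(s)|^2ds.
\end{equation}
Let $P^v$ be the right-hand side of the second line of (\ref{fb}), evaluated at $(X^v,v)$. Define
\[
Av:=-\Gamma\Psi(\cdot,X^v,v,\widehat{X^v}),\qquad Bv:=v-P^v.
\]
By (H3.2) and (\ref{volt}), both maps are Lipschitz on $H$. The solutions of (\ref{fb}) correspond to the zeros of $B$.

We first show that $A$ is onto. Give $H$ the equivalent norm $\|v\|_\kappa^2:=\E\int_0^Te^{-\kappa t}|v|^2dt$, where $\kappa>0$. By (\ref{volt}) and Fubini's theorem, $\|\Delta X\|_\kappa^2\le K_1\kappa^{-1}\|\Delta v\|_\kappa^2$. By (H3.3) and (H3.2), there is $K_2$, independent of $\kappa$, such that
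\[
\langle\Delta v,\Delta A\rangle_\kappa\ge\gamma\|\Delta v\|_\kappa^2-K_2\|\Delta X\|_\kappa\big(\|\Delta X\|_\kappa+\|\Delta v\|_\kappa\big).
\]
For large $\kappa$ this is at least $\frac\gamma2\|\Delta v\|_\kappa^2$. Lemma \ref{near}, applied to the identity and $A$, shows that $A$ is onto.

Now return to the unweighted norm. The process $\Delta\Psi$ is adapted, and $\Delta X(t)=\int_0^t\Delta\Psi\,ds$. So the tower property and Fubini's theorem give
\[
\E\int_0^T\langle\Gamma\Delta\Psi,\Delta P\rangle dt=\E\langle\Gamma\Delta X(T),\Delta h\rangle+\E\int_0^T\langle\Gamma\Delta X,\Delta\Phi\rangle dt.
\]
Therefore, by (H3.3),
\[
\langle\Delta A,\Delta B\rangle_H=\E\langle\Gamma\Delta X(T),\Delta h\rangle+\E\int_0^T\big[\langle\Gamma\Delta X,\Delta\Phi\rangle-\langle\Gamma\Delta\Psi,\Delta v\rangle\big]dt\ge\gamma\|\Delta v\|^2.
\]
By Lemma \ref{near}, $B$ has exactly one zero.

Finally, write the solution for $i=1$ as a measurable functional of $(\xi_0,W_0,\xi_1,W_1)$, and replace $(\xi_1,W_1)$ by $(\xi_i,W_i)$. This preserves the joint law with $(\xi_0,W_0)$, and hence with $u_0$. It therefore produces the solution for $i$, with $\widehat{\bar x}_i=\widehat{\bar x}_1$. The process $\bar x_0$ is then determined by (\ref{lead}).
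\end{proof}

\begin{Remark}\label{cover}\rm
By Theorem \ref{wp}, the controls (\ref{alpha}) satisfy Definition \ref{resp}(a). Their optimality (b), and the optimality of $u_0^\dag$, are assumed in \cite{HH}. Thus the hypotheses of \cite[Theorem 6.4]{HH} imply (H2.1)--(H2.3) and (H3.1), which are all that we use from now on.
\end{Remark}

\section{The approximate Stackelberg equilibrium}\label{s4}

Write $\I(u_0)=(\I_1(u_0),\dots,\I_N(u_0))$, and let $(u_i,\I_{-i}(u_0))$ be this profile with its $i$th entry replaced by $u_i$. We use the notion of equilibrium in \cite[Theorem 6.4]{HH}; see also \cite{MB}.

\begin{mydef}
The controls $(u_0^\dag,\I(u_0^\dag))$ form an $\varepsilon$-Stackelberg equilibrium if, for all $u_0\in\U_0$, $1\le i\le N$ and $u_i\in\U_i$,
\begin{align}
J_i^N\big(u_0,\I(u_0)\big)&\le J_i^N\big(u_0,(u_i,\I_{-i}(u_0))\big)+\varepsilon,\label{nash}\\
J_0^N\big(u_0^\dag,\I(u_0^\dag)\big)&\le J_0^N\big(u_0,\I(u_0)\big)+\varepsilon.\label{stack}
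\end{align}
\end{mydef}

\subsection{One estimate for the costs of all players}

\begin{mylem}\label{key}
Let (H2.1)--(H2.3) and (H3.1) hold. Let $u_0\in\U_0$, and let $u\in\U_1\times\dots\times\U_N$ differ from $\I(u_0)$ in at most one entry. Then
\[
\big|J_0^N(u_0,u)-\bJ_0(u_0)\big|\le\frac{C}{\sqrt N},\qquad
\max_{1\le i\le N}\big|J_i^N(u_0,u)-\bJ_i(u_0,u_i)\big|\le\frac{C}{\sqrt N}.
\]
\end{mylem}

\begin{proof}
Let $x_0,\dots,x_N$ solve (\ref{game}). Let $y_1,\dots,y_N$ solve (\ref{foll}) with the same controls $u_1,\dots,u_N$, and put $y_0:=\bar x_0$. Define
\[
r(t):=\big|y^{(N)}(t)-z(t)\big|,\qquad D(t):=\max_{0\le i\le N}|x_i(t)-y_i(t)|.
\]

\textbf{Step 1: The sampling error.} Put $e_i:=\bar x_i-z$, which is $\bF^i$-adapted. For distinct $i,j\ge1$, the pair $(\xi_j,W_j)$ is independent of $(\xi_0,W_0,\xi_i,W_i)$. By Definition \ref{resp}(a),
\[
\E\big[e_i(t)\,\big|\,\bF^j_t\big]=\E\big[e_i(t)\,\big|\,\F^0_t\big]=0.
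\]
So $e_1,\dots,e_N$ are orthogonal in $L^2(dt\otimes d\mathbb P)$. Choose $l$ such that $u_i=\I_i(u_0)$ for all $i\ne l$. Then $y^{(N)}-z=e^{(N)}+(y_l-\bar x_l)/N$, and Lemma \ref{mom} gives
\begin{equation}\label{lln}
\|r\|\le\frac1N\Big(\sum_{i=1}^N\|e_i\|^2\Big)^{1/2}+\frac{\|y_l-\bar x_l\|}{N}\le\frac{C}{\sqrt N}.
\end{equation}

\textbf{Step 2: The states.} The arguments of the drift and running cost of player $i$ in the two systems are
\begin{align*}
\theta_0&=(x_0,u_0,x^{(N)}), & \bar\theta_0&=(y_0,u_0,z),\\
\theta_i&=(x_i,u_i,x_0,u_0,x^{(N)}), & \bar\theta_i&=(y_i,u_i,y_0,u_0,z),\qquad 1\le i\le N.
\end{align*}
The controls agree, and $|x^{(N)}-z|\le D+r$. Hence
\begin{equation}\label{arg}
|\theta_i-\bar\theta_i|\le3D+r,\qquad 0\le i\le N.
\end{equation}
The initial value and the noise cancel in $x_i-y_i$. So, almost surely, $D(t)\le K\int_0^t(3D+r)ds$ for all $t$. Gronwall's inequality on each path gives
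\[
D(t)\le Ke^{3KT}\int_0^Tr(s)ds.
\]
By (\ref{lln}), both $\|D\|_*$ and $\delta:=\|3D+r\|$ are at most $C/\sqrt N$.

\textbf{Step 3: The costs.} Fix $0\le i\le N$, and let $g$ and $G$ be the running and terminal costs of player $i$. By (H2.2), (\ref{arg}) and the Cauchy--Schwarz inequality,
\begin{align*}
\E\int_0^T\big|g(t,\theta_i)-g(t,\bar\theta_i)\big|dt&\le K\big(\sqrt T+2\|\bar\theta_i\|+\delta\big)\delta,\\
\E\big|G(x_i(T))-G(y_i(T))\big|&\le K\big(1+2\|y_i\|_*+\|D\|_*\big)\|D\|_*.
\end{align*}
By Lemma \ref{mom} and (H2.3), $\|\bar\theta_i\|+\|y_i\|_*\le C$. So both right-hand sides are at most $C/\sqrt N$.
\end{proof}

\subsection{The equilibrium inequalities for the followers and the leader}

\begin{mythm}\label{main}
Let (H2.1)--(H2.3) and (H3.1) hold, and let $C$ be the constant of Lemma \ref{key}. Then for every $N\ge1$, the decentralized optimal controls $(u_0^\dag,\I(u_0^\dag))$ form an $\varepsilon(N)$-Stackelberg equilibrium with $\varepsilon(N)=2C/\sqrt N$.
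\end{mythm}

\begin{proof}
Put $\eta=C/\sqrt N$, and take any $u_0\in\U_0$, $1\le i\le N$ and $u_i\in\U_i$. By Lemma \ref{key} and Definition \ref{resp}(b),
\begin{align*}
J_i^N\big(u_0,\I(u_0)\big)&\le\bJ_i\big(u_0,\I_i(u_0)\big)+\eta\le\bJ_i(u_0,u_i)+\eta\\
&\le J_i^N\big(u_0,(u_i,\I_{-i}(u_0))\big)+2\eta.
\end{align*}
This is (\ref{nash}). By Lemma \ref{key} and the optimality of $u_0^\dag$,
\[
J_0^N\big(u_0^\dag,\I(u_0^\dag)\big)\le\bJ_0(u_0^\dag)+\eta\le\bJ_0(u_0)+\eta\le J_0^N\big(u_0,\I(u_0)\big)+2\eta.
\]
This is (\ref{stack}).
\end{proof}

\begin{Remark}\rm
By Remark \ref{cover}, Theorem \ref{main} contains \cite[Theorem 6.4]{HH}. For $u=\I(u_0)$, estimate (\ref{lln}) is the uniform law of large numbers assumed there after Lemma 6.2. Taking $\U_0=\{u_0\}$ also recovers \cite[Theorem 6.1]{HH}, in which the leader's controls need not be uniformly bounded and $\varepsilon$ depends on $u_0$.
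\end{Remark}

\begin{Remark}\rm
The order $N^{-1/2}$ cannot be improved under our assumptions. Let all dimensions be one, and take $b_0=b_1=0$, $\xi_i=0$, $\sigma_0=\widetilde\sigma=1$, $g_1=G_0=G_1=0$ and $g_0=u_0|z|$. Let $\U_0$ consist of the $[0,1]$-valued controls, and let $\U_i=\{0\}$ for $i\ge1$. Then $z=0$ and $\bJ_0\equiv0$, so we may take $u_0^\dag\equiv1$. By switching to $u_0\equiv0$, the leader gains
\[
\int_0^T\E\big|W^{(N)}(t)\big|dt=\frac23\sqrt{\frac{2T^3}{\pi N}}.
\]
This $g_0$ is not differentiable, so the example makes no claim about the smoother class considered in \cite{HH}.
\end{Remark}

\end{document}
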